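# Fractional Predictor-Corrector Algorithms for Mixed Quasi Variational Inequalities with a Hidden Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider mixed quasi variational inequalities in a Hilbert space, with a Lipschitz operator and with resolvents that depend contractively on the state. Monotonicity is replaced by the existence of an *unknown* contraction, of constant $\ell<1$, which plays the role of a Minty solution. Put $a=\frac2\pi\arccos\ell$. A predictor-corrector method with memory of fractional order $a$ finds a point with residual $\varepsilon$, relative to the initial distance, in $\varepsilon^{-2/a}$ evaluations, up to logarithmic factors. If the problem is solvable and $g$-monotone for an unknown $g$ such that $I-g$ is $\ell$-Lipschitz, the exponent improves to $1/a$ and the approximations converge strongly. In infinite dimension no deterministic method has better exponents. The underlying inequality also shows that the optimal dimension-free regret in online linear optimization, against all $\ell$-contractions of the decision set, has order $N^{1-(\arccos\ell)/\pi}$.

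**Mathematics Subject Classification:** 49J40, 90C33, 90C60.

**Key words:** Quasi variational inequalities, Auxiliary principle, Predictor-corrector method, Minty condition, Oracle complexity, Regret.

## 1. Introduction

In a quasi variational inequality the constraint set, or the nondifferentiable term, moves with the unknown. Such problems are computationally hard in general [10], and convergence proofs for projection and resolvent methods usually rest on one of three hypotheses. The first is strong monotonicity together with a slowly moving constraint, as in Noor and Oettli [15] and Nesterov and Scrimali [13]. The second is a Minty point common to all the constraint sets, as in Zhang, Qu and Xiu [19]. The third is monotonicity with respect to a second operator $g$. Noor and Memon [14] analyzed a predictor-corrector method under a hypothesis of the third kind; see also [1, 16]. Their auxiliary problems are written in terms of $g$, so that $g$ has to be evaluated and inverted. For a moving set $K+m_0(u)$ the natural choice is $g=I-m_0$. However, the projections onto the moving set need not determine $m_0$.

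In this paper we determine what can be achieved when $g$ exists but is not available. We assume that $I-g$ is a contraction, with a known bound $\ell<1$ on its constant. The usual methods with fixed steps can then diverge for every $\ell>0$. We keep their explicit auxiliary problem, but accumulate the corrections by a fractional sum of order $a=\frac2\pi\arccos\ell$. Up to logarithmic factors, the numbers of evaluations are as follows.

| Hypothesis (Definitions 2.1 and 2.2) | Quantity reduced to $\varepsilon\Vert u_0-\bar u\Vert$ | Evaluations |
|---|---|---|
| Minty contraction | residual | $\varepsilon^{-2/a}$ |
| solvable and $g$-monotone | residual | $\varepsilon^{-1/a}$ |
| Minty contraction with margin $\mu>0$ | distance to the solution | $\mu^{-1/a}\log(1/\varepsilon)$ |

These bounds hold under the Lipschitz conditions (2.3) and do not depend on the dimension. The first hypothesis requires neither monotonicity, nor skew-symmetry, nor a point common to the constraint sets. For deterministic methods in infinite dimension we prove that all three exponents are optimal. We do not determine the logarithmic factors.

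The proofs rest on an inequality for arbitrary sequences, which also applies to online optimization. There, regret of order $\sqrt N$ is known against constant maps [20] and against proximal maps [6]. The dimension-free guarantees against arbitrary maps require exponentially many rounds [8, 17]. We obtain the exact polynomial order for all $\ell$-contractions.

Several tools have earlier sources. Iterations that use the whole past go back to Mann [11]. Our inequality is a multiplier inequality in the spirit of Zames and Falb [18], and for $g=I$ it is related to the energy inequality for fractional derivatives [3]. The dependence of optimal rates on the shape of the spectrum is known for linear problems, and locally for nonlinear ones; see [4]. The lower bounds use the rotation argument of [7, 12] and a gated chain similar to that of [7].

## 2. Preliminaries

Let $H$ be a real Hilbert space, let $T:H\to H$, and let $\varphi:H\times H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous in its first argument. The mixed quasi variational inequality asks for $u\in H$ with $\varphi(u,u)<\infty$ and
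$$\langle Tu,v-u\rangle+\varphi(v,u)-\varphi(u,u)\ge0\qquad\text{for all }v\in H.\tag{2.1}$$
If $\partial_1$ is the subdifferential in the first argument, this means
$$0\in Au:=Tu+\partial_1\varphi(u,u).\tag{2.2}$$

Fix $\rho>0$ and write $J_u=(I+\rho\,\partial\varphi(\cdot,u))^{-1}$. Whenever (2.1) is considered, we assume that for all $u,v,z\in H$,
$$\|Tu-Tv\|\le L\|u-v\|,\qquad \|J_uz-J_vz\|\le\nu\|u-v\|,\qquad q:=\nu+\rho L<1.\tag{2.3}$$
For projections, the second inequality is the usual one from [13, 15]. An *evaluation* is one computation of $Tu$ and of $J_uz$ at chosen points $u,z$. The *residual*
$$E(v)=v-J_v(v-\rho Tv)$$
is $3$-Lipschitz and vanishes exactly at the solutions of (2.1).

### 2.1. Special Cases

If $\varphi(\cdot,u)$ is the indicator function of a closed convex set $K(u)$, then $J_u=P_{K(u)}$ and (2.1) becomes the classical quasi variational inequality
$$u\in K(u),\qquad\langle Tu,v-u\rangle\ge0\quad\text{for all }v\in K(u).\tag{2.4}$$

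Next let $\varphi(v,u)=\psi(v-m_0(u))$, where $m_0$ is an $\ell$-contraction, and put $g=I-m_0$. Then (2.1) becomes the general mixed variational inequality
$$\langle Tu,g(v)-g(u)\rangle+\psi(g(v))-\psi(g(u))\ge0\quad\text{for all }v\in H.\tag{2.5}$$
Here $J_uz=z-(I-\operatorname{prox}_{\rho\psi})(z-m_0(u))$, so we may take $\nu=\ell$. This case contains moving sets and implicit complementarity problems. More generally, $\varphi(v,u)=\Phi(v-m_0(u),g(u))$ gives the problem of [14] with bifunction $\Phi$.

Throughout the paper,
$$0\le\ell<1,\qquad b=1-\ell,\qquad a=\tfrac2\pi\arccos\ell\in(0,1].$$

**Definition 2.1.** Let $m:H\to H$ be $\ell$-Lipschitz, with fixed point $\bar u$. We call $m$ a *Minty contraction with margin* $\mu\ge0$ if
$$\langle y,u-m(u)\rangle\ge\mu\|u-\bar u\|^2\qquad\text{whenever }y\in Au.$$

**Definition 2.2.** Problem (2.1) is *$g$-monotone with constant $\ell$* if there is $g:H\to H$ such that $I-g$ is $\ell$-Lipschitz and
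$$\langle y-y',g(u)-g(u')\rangle\ge0\qquad\text{whenever }y\in Au,\ y'\in Au'.$$

If such a problem has a solution $\bar u$, then $I-g+g(\bar u)$ is a Minty contraction. The problem of [14], with $g=I-m_0$ as above, is $g$-monotone when $T$ is $g$-monotone and $\Phi$ is skew-symmetric. In particular, this covers $g$-partially relaxed strongly monotone operators.

For (2.4), Definition 2.1 holds with $\mu=0$ provided that
$$m(u)\in K(u)\quad\text{and}\quad\langle Tu,u-m(u)\rangle\ge0\qquad\text{whenever }u\in K(u).$$
A constant $m$ is a common Minty point. For $\varphi=0$ and $m(u)=\bar u-\beta Tu$ we obtain the weak Minty condition [9] in the range $\beta L<1$. In that special case $m$ is known up to a constant, and faster methods exist [2]. The restriction $\ell<1$ is essential, since $m=I$ satisfies the inequality with $\mu=0$ for every problem.

**Example 2.1.** Let $\ell>0$, $H=\mathbb C$, $\varphi=0$ and $Tu=\lambda u$, where $\arg\lambda=\pi-\arccos\ell$. The problem is $g$-monotone for $g(u)=(1+\ell\lambda/|\lambda|)u$. The ordinary projection, extragradient and predictor-corrector methods with fixed steps multiply $u$ by $1-c\lambda+O(\lambda^2)$ with $c>0$. Since $\operatorname{Re}\lambda<0$, they diverge when $|\lambda|$ is small.

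## 3. Main Results

For $v\in H$, consider the auxiliary problem of finding $w$ with
$$\langle\rho Tw+w-v,x-w\rangle+\rho\varphi(x,w)-\rho\varphi(w,w)\ge0\quad\text{for all }x\in H.\tag{3.1}$$
Equivalently, $v\in w+\rho Aw$, or $w=J_w(v-\rho Tw)$. By (2.3), the right side of the last equation is a $q$-contraction in $w$. Hence (3.1) has a unique solution $Sv$. Writing $R=I-S$, we have
$$\|E(v)\|\le(1+q)\|Rv\|\le2\|Rv\|.\tag{3.2}$$

Define the weights $\kappa_j\in(0,1]$ by
$$(1-\zeta)^{-a}=\sum_{j\ge0}\kappa_j\zeta^j,\qquad\text{that is,}\qquad\kappa_0=1,\quad\kappa_{j+1}=\frac{j+a}{j+1}\,\kappa_j.$$
The following algorithms use neither $m$ nor $g$.

**Algorithm 3.1.** Given $u_0\in H$ and $N\ge2$, let $p$ be the least positive integer with $q^p\le b/(12N)$. For $k=0,\dots,N-1$ compute
$$v_k=u_0-\sum_{j<k}\kappa_{k-j}\,y_j,$$
$$w_k^0=v_k,\qquad w_k^{i+1}=J_{w_k^i}\big(v_k-\rho Tw_k^i\big)\quad(0\le i<p),$$
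$$y_k=\tfrac b8\,(v_k-w_k^p).$$
Return a point $v_k$ for which $\|E(v_k)\|=\|v_k-w_k^1\|$ is smallest.

When a positive margin is known, we restart.

**Algorithm 3.2.** Given $u_0$ and $\mu>0$, put $\mu'=\min\{\rho\mu,b/4\}$ and $N=\lceil(2112/(b^2\mu'))^{1/a}\rceil$. Obtain $u_{n+1}$ by running Algorithm 3.1 from $u_n$ and taking the mean of $v_0,\dots,v_{N-1}$.

For $g$-monotone problems we create a margin by regularization, as in [5].

**Algorithm 3.3.** Given $u_0$ and $0<t\le(1-q)/4$, replace $T$ by $T+(t/\rho)(I-u_0)$ and $q$ by $q+t$. Perform $\lceil\log_2(1/t)\rceil$ steps of Algorithm 3.2 from $u_0$, with $\mu=bt/\rho$. Call the result $x(t)$.

In the analysis, integrals without limits are taken over $|\zeta|=1$ with normalized arc length, and $H$ is complexified where necessary. Fix $0<r<1$ and put $d(\zeta)=1-r\zeta$. For a bounded sequence $\xi=(\xi_k)_{k\ge0}$ in $H$, let
$$\hat\xi(\zeta)=\sum_{k\ge0}r^k\xi_k\zeta^k,\qquad[\xi]^2=\int|d|^a\,\|\hat\xi\|^2.$$

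**Lemma 3.4.** *If $f:H\to H$ is $\ell$-Lipschitz and $f(0)=0$, then $[(f(\xi_k))_k]\le\ell\,[\xi]$.*

*Proof.* On the circle, $|d|^2=1+r^2-r(\zeta+\zeta^{-1})$. For $s>0$ consider the Laurent series
$$\exp\big(-s(1+r^2-r\zeta-r\zeta^{-1})\big)=\sum_{n\in\mathbb Z}\gamma_n\zeta^n\qquad(\zeta\ne0).$$
Its coefficients satisfy $\gamma_n=\gamma_{-n}\ge0$, and taking $\zeta=r$ gives $\sum\gamma_nr^n=1$. Put $\xi_k=0$ for $k<0$. By Parseval's identity,
$$\int\big(1-e^{-s|d|^2}\big)\|\hat\xi\|^2=\sum_kr^{2k}\|\xi_k\|^2-\sum_{j,k}\gamma_{j-k}r^{j+k}\langle\xi_j,\xi_k\rangle=\frac12\sum_{j,k\in\mathbb Z}\gamma_{j-k}r^{j+k}\|\xi_j-\xi_k\|^2.$$
Applying $f$ to the sequence multiplies the last expression by at most $\ell^2$. It remains to integrate in $s$, using
$$|d|^a=c_a\int_0^\infty\big(1-e^{-s|d|^2}\big)s^{-1-a/2}\,ds,\qquad c_a>0.\qquad\blacksquare$$

The next inequality is the central estimate. It imposes no condition on the vectors $y_k$.

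**Theorem 3.5.** *Let $u_0,y_0,\dots,y_{N-1}\in H$, $0<r<1$, and $z_k=u_0-\sum_{j\le k}\kappa_{k-j}y_j$. For every $g:H\to H$ such that $I-g$ is $\ell$-Lipschitz,*
$$\sum_{k<N}r^{2k}\langle y_k,g(z_k)\rangle\le\frac{(1-r)^{a-1}}{b}\,\|g(u_0)\|^2.\tag{3.3}$$

*Proof.* Put $y_k=0$ for $k\ge N$ and define $z_k$ for all $k\ge0$ by the same formula. This sequence is bounded. Let $m=I-g$, $\xi_k=z_k-u_0$ and $\eta_k=m(z_k)-m(u_0)$. Then
$$g(z_k)=g(u_0)+\xi_k-\eta_k,\qquad\hat y=-d^a\hat\xi.$$
By Parseval's identity, the left side of (3.3) equals
$$\langle\hat y(r),g(u_0)\rangle-\int\operatorname{Re}(d^a)\|\hat\xi\|^2+\operatorname{Re}\int\langle d^a\hat\xi,\hat\eta\rangle.$$
The last term is at most $[\xi][\eta]$, which is at most $\ell[\xi]^2$ by Lemma 3.4. With $\theta=|\arg d|<\pi/2$, the sum is therefore at most
$$\|\hat y(r)\|\,\|g(u_0)\|-\int(\cos a\theta-\ell)\,|d|^{-a}\|\hat y\|^2.\tag{3.4}$$

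The function $\cos a\theta-\ell$ is concave on $[0,\pi/2]$. It equals $b$ at $0$ and, by the choice of $a$, vanishes at $\pi/2$. Hence
$$\cos a\theta-\ell\ge\frac{2b}\pi\Big(\frac\pi2-\theta\Big)\ge\frac{2b}\pi\cos\theta\ge\frac{2b}{\pi}\,\frac{1-r}{|d|}.$$
The function $W=d^{-(1+a)/2}\hat y$ is holomorphic in a neighbourhood of the closed disc. Put $M^2=\int\|W\|^2$. The Cauchy–Schwarz inequality applied to its Taylor series gives $\|W(r)\|\le(1-r^2)^{-1/2}M$, that is, $\|\hat y(r)\|\le(1-r^2)^{a/2}M$. Thus (3.4) is at most
$$(1-r^2)^{a/2}\|g(u_0)\|M-\frac{2b}\pi(1-r)M^2\le\frac{\pi(1-r^2)^a}{8b(1-r)}\|g(u_0)\|^2.$$
Since $\pi(1+r)^a\le8$, this proves (3.3). $\blacksquare$

**Theorem 3.6.** *Assume (2.3). Below, $D=\|u_0-\bar u\|$, and the implied constants depend only on $\ell$ and $q$.*

*(i) If there is a Minty contraction, then its fixed point $\bar u$ solves (2.1). Algorithm 3.1 uses $O(N\log N)$ evaluations and returns a point $v$ with*
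$$\|E(v)\|\le65\,b^{-3/2}\,D\,N^{-a/2}.$$

*(ii) If this contraction has margin $\mu>0$, then Algorithm 3.2 satisfies $\|u_n-\bar u\|\le2^{-n}D$. Each of its steps uses $O\big((\mu')^{-1/a}\log(1/\mu')\big)$ evaluations.*

*(iii) If (2.1) is $g$-monotone with constant $\ell$ and has a solution $\bar u$, then Algorithm 3.3 uses $O(t^{-1/a}\log^2(1/t))$ evaluations and*
$$\|E(x(t))\|\le12\,tD/b.$$
*Moreover, $x(t)$ converges strongly to a solution of (2.1) as $t\to0$.*

*Proof.* (i) Put $g=I-m$, so that $g$ is $2$-Lipschitz and $g(\bar u)=0$. Since $Rv\in\rho A(Sv)$,
$$\langle Rv,g(v)\rangle=\langle v-Sv,g(v)-g(Sv)\rangle+\langle Rv,g(Sv)\rangle\ge b\|Rv\|^2+\rho\mu\|Sv-\bar u\|^2.\tag{3.5}$$
Taking $v=\bar u$ gives $R\bar u=0$, so $\bar u$ is a solution.

Write $R_k=Rv_k$ and $\delta=b/(12N)$. By the choice of $p$,
$$y_k=\tfrac b8(R_k+\Delta_k),\qquad\|\Delta_k\|\le\delta\|R_k\|,\qquad\|y_k\|\le\tfrac b4\|R_k\|.$$
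The points of Theorem 3.5 are $z_k=v_k-y_k$. Hence (3.5) gives
$$\langle R_k,g(z_k)\rangle\ge\tfrac b2\|R_k\|^2+\rho\mu\|Sv_k-\bar u\|^2.\tag{3.6}$$

Take $r=1-1/N$ and put $Q^2=\sum_{k<N}r^{2k}\|R_k\|^2$. Since $\sum\kappa_jr^j=N^a\le N$, Young's convolution inequality gives
$$\Big(\sum_{k<N}r^{2k}\|z_k-\bar u\|^2\Big)^{1/2}\le\sqrt N\,D+NQ.$$
Consequently
$$\sum_{k<N}r^{2k}|\langle\Delta_k,g(z_k)\rangle|\le2\delta Q(\sqrt N D+NQ)\le\delta D^2+3\delta NQ^2\le D^2+\tfrac b4Q^2.\tag{3.7}$$
By (3.3) and $\|g(u_0)\|\le2D$,
$$\sum_{k<N}r^{2k}\langle R_k+\Delta_k,g(z_k)\rangle\le32\,b^{-2}D^2N^{1-a}.$$
Combine this with (3.6) and (3.7). As $r^{2k}\ge e^{-2}>1/8$ for $k<N$, we obtain
$$\frac1N\sum_{k<N}\Big(\frac b4\|R_k\|^2+\rho\mu\|Sv_k-\bar u\|^2\Big)\le\frac{264\,D^2}{b^2N^a}.\tag{3.8}$$
Together with (3.2), this proves (i).

(ii) We have $\|v_k-\bar u\|^2\le2\|R_k\|^2+2\|Sv_k-\bar u\|^2$. By convexity and (3.8),
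$$\|u_1-\bar u\|^2\le\frac{528\,D^2}{b^2\mu'N^a}\le\frac{D^2}4.$$
Induction gives (ii).

(iii) Let $s>0$. If $w\in(\rho A+sI)u$ and $w'\in(\rho A+sI)u'$, then pairing with $g(u)-g(u')$ gives
$$\|u-u'\|\le\frac{2}{sb}\|w-w'\|.$$
Suppose that $\rho A+sI$ is onto and $|s-s'|<sb/2$. Then $u\mapsto(\rho A+sI)^{-1}(w+(s-s')u)$ is a contraction for each $w$, so $\rho A+s'I$ is onto. By (3.1), surjectivity holds for $s=1$, and therefore it holds for all $s>0$.

Thus there is a unique $u(t)$ with $-t(u(t)-u_0)\in\rho Au(t)$. For any solution $u'$ of (2.1), $g$-monotonicity yields
$$\langle u(t)-u_0,g(u(t))-g(u')\rangle\le0,\tag{3.9}$$
and hence
$$b\|u(t)-u'\|^2\le\langle u_0-u',g(u(t))-g(u')\rangle.\tag{3.10}$$
Taking $u'=\bar u$ gives $\|u(t)-\bar u\|\le2D/b$ and $\|u(t)-u_0\|\le3D/b$.

The map $I-g+g(u(t))$ is a Minty contraction with margin $bt/\rho$ for the regularized problem. By (ii), $\|x(t)-u(t)\|\le3tD/b$, at the stated cost. Since $J_{u(t)}$ is nonexpansive, $\|E(u(t))\|\le t\|u(t)-u_0\|\le3tD/b$. The residual bound follows because $E$ is $3$-Lipschitz.

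It remains to show that $u(t)$ converges. The map $g$ is bijective and $A\circ g^{-1}$ is monotone. To see that it is maximal, let $(g(u),y)$ be monotonically related to its graph. Put $w=S(u+\rho y)$, so that $w+\rho y'=u+\rho y$ for some $y'\in Aw$. Then
$$0\le\rho\langle y'-y,g(w)-g(u)\rangle\le-b\|w-u\|^2,$$
whence $y\in Au$.

Now let $t_n\to0$. Along a subsequence, $g(u(t_n))$ converges weakly to some point $g(u^*)$. The graph of a maximal monotone operator is sequentially weak-strong closed, so $u^*$ solves (2.1). By (3.10) with $u'=u^*$, the subsequence of $u(t_n)$ converges strongly to $u^*$. By (3.9), $\langle u^*-u_0,g(u^*)-g(u')\rangle\le0$ for every solution $u'$. Adding these inequalities for two such limits shows that they coincide. Hence $u(t)$, and with it $x(t)$, converges strongly. $\blacksquare$

We next show that the exponents cannot be improved. Let $H$ be infinite-dimensional. A *deterministic method* starts from $u_0=0$, makes $N$ evaluations at points depending arbitrarily on the previous answers, and returns a point $x_N$. It may know all the constants of the problem.

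Let $(e_k)$ be the standard basis of $H_0=l_2(\mathbb Z)$, and let $V_k$ be the closed span of $\{e_j:j\le k\}$. We identify $\sum c_ke_k$ with the function $\sum c_k\zeta^k$ on the circle. All multipliers below take conjugate values at conjugate points, so they act on the real space $H_0$.

**Lemma 3.7.** *Let $t\ge0$, and let $F:H_0\to H_0$ satisfy $F(V_k)\subset V_{k+1}$ for $k\ge0$. For every deterministic method there is a linear isometry $U:H_0\to H$ such that, on the problem*
$$\varphi=0,\qquad T=UFU^*+t(I-UU^*),$$
*the output satisfies $U^*x_N\in V_N$.*

*Proof.* Here $J_u=I$, so only $T$ gives information. Define $U$ on $V_0$ so that its range has infinite codimension. Let $x_0,\dots,x_{N-1}$ be the points at which $T$ is evaluated. When $x_i$ is submitted, $0\le i\le N$, choose the unit vector $Ue_{i+1}$ orthogonal to $UV_i$ and to $x_0,\dots,x_i$. At the end, choose the remaining orthonormal vectors $Ue_j$ orthogonal to all of these.

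Then $U^*x_i\in V_i$. Hence $Tx_i$ is determined by the restriction of $U$ to $V_{i+1}$, which has been chosen when the answer is due. $\blacksquare$

**Lemma 3.8.** *There are a linear operator $G$ on $H_0$ with $\|I-G\|\le\ell$ and vectors $f_k,h_k$, all of the same norm $B=B(\ell)>0$, such that $f_k$ has nonnegative coordinates and*
$$f_k\in V_k,\qquad h_k\perp V_{k-1},\qquad G^*f_k=\sqrt{1-\ell^2}\;h_k.$$
*For each $n\ge2$ there is $\bar x\in H_0$ with $\|\bar x\|^2\le3n^a$ and $\langle h_k,\bar x\rangle=1$ for $1\le k\le n$.*

*Proof.* Put $\sigma=(1-a)/2<1/2$ and $\alpha=\pi\sigma=\arcsin\ell$. Let
$$f_k=\zeta^k(1-\zeta^{-1})^{-\sigma},\qquad h_k=\zeta^k(1-\zeta)^{-\sigma}.$$
These functions are square integrable, and the binomial series gives the stated supports and signs. Let $G^*$ be multiplication by
$$\cos\alpha\;(1-\zeta^{-1})^\sigma(1-\zeta)^{-\sigma}=\cos\alpha\;e^{i\sigma(\pi-\omega)},\qquad\zeta=e^{i\omega},\quad0<\omega<2\pi.$$
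Its argument lies in $[-\alpha,\alpha]$. Its squared distance from $1$ is therefore at most $1-\cos^2\alpha=\ell^2$.

Finally let $\chi\in H_0$ have coordinates $\chi_k=(1-\operatorname{dist}(k,[1,n])/n)_+$, and put $\bar x=(1-\zeta^{-1})^\sigma\chi$. Then $\langle h_k,\bar x\rangle=\chi_k$. By Hölder's inequality,
$$\|\bar x\|^2\le\|(1-\zeta)\chi\|^{2\sigma}\|\chi\|^{2-2\sigma}\le(2/n)^\sigma(3n)^{1-\sigma}\le3n^a.\qquad\blacksquare$$

**Theorem 3.9.** *Let $H$ be infinite-dimensional. There are $c,C>0$, depending only on $\ell$, with the following property. For every deterministic method with $N\ge1$ evaluations there are problems with $\varphi=0$, $L=1$, $\rho=1/2$ and a solution $\bar u\ne0$ of each of the following kinds, where $D=\|\bar u\|$.*

*(i) There is a Minty contraction with fixed point $\bar u$, and*
$$\|E(x_N)\|\ge c\,D\,N^{-a/2}/\log(N+1).$$

*(ii) For a prescribed $\mu\in(0,b/8]$, there is a Minty contraction with margin $\mu$ and fixed point $\bar u$, and*
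$$\|x_N-\bar u\|\ge D\exp(-C\mu^{1/a}N).$$

*(iii) The problem is $g$-monotone with constant $\ell$, and $\|E(x_N)\|\ge c\,D\,N^{-a}$.*

*In (ii) and (iii), $T$ can be chosen affine and $g$-cocoercive, hence $g$-partially relaxed strongly monotone in the sense of [14].*

*Proof.* In each case $E=T/2$. We construct $F$, $G$ and $\bar x$ in $H_0$, apply Lemma 3.7, and take
$$\bar u=U\bar x,\qquad m(u)=\bar u+U(I-G)U^*(u-\bar u),\qquad g=I-m.\tag{3.11}$$

(i) Use Lemma 3.8 with $n=N+1$. Put $\lambda_0=0$, and for $1\le k\le n$ define
$$\lambda_k(x)=\langle h_k,\bar x-x\rangle,\qquad s_k=\min\{\lambda_k,\,1-\lambda_{k-1},\,\tfrac12\},\qquad\beta_k=\frac{(n^{2s_k}-1)_+}{n}.$$
Let
$$P(x)=\sum_{k=1}^n\beta_k(x)f_k,\qquad F(x)=-\frac1{2B\log n}\cdot\frac{P(x)}{B+\|P(x)\|}.$$

If $x\in V_k$, then $\lambda_j(x)=1$ for $k<j\le n$. Thus $\beta_j(x)=0$ for $j\ge k+2$, and $F(V_k)\subset V_{k+1}$. Also $\beta_k>0$ implies $\lambda_k>0$. Hence $F(\bar x)=0$ and
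$$\langle-P(x),G(x-\bar x)\rangle=\sqrt{1-\ell^2}\,\sum_k\beta_k(x)\lambda_k(x)\ge0.$$

Along any line of unit speed, $|\beta_k'|\le2B\log n\,(\beta_k+1/n)$ almost everywhere. Since the $f_k$ have nonnegative coordinates,
$$\|P'\|\le2B\log n\,\Big\|\sum_k(\beta_k+1/n)f_k\Big\|\le2B\log n\,(\|P\|+B).$$
The derivative of $P\mapsto P/(B+\|P\|)$ has norm at most $1/(B+\|P\|)$. So $F$ is $1$-Lipschitz.

If $x\in V_N$, then $\lambda_n(x)=1$. The first $k$ with $\lambda_k(x)\ge1/2$ has $s_k=1/2$ and $\beta_k\ge1/2$. Therefore $\|P(x)\|\ge B/2$ and $\|F(x)\|\ge1/(6B\log n)$. As $D^2\le3n^a$, Lemma 3.7 with $t=0$ gives (i).

(ii), (iii) Put $w=(1-\zeta^{-1})^a$, and let $F_0$ be multiplication by
$$\phi(\zeta)=-\tfrac1{12}\,\zeta\,w(1+w).$$
Then $\|F_0\|\le1/2$ and $F_0V_k\subset V_{k+1}$. For $\zeta=e^{i\omega}$ with $0<\omega\le\pi$ we have $0\le\arg(1+w)\le\arg w=a(\pi-\omega)/2$. Consequently
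$$|\arg\phi|=\Big(\pi-\frac{a\pi}2\Big)-\Big(1-\frac a2\Big)\omega-\arg(1+w).$$
Since $\cos(\pi-a\pi/2)=-\ell$, the continuous function $\cos\arg\phi+\ell$ is positive on $(0,\pi]$. As $\omega\to0$ we have $\arg(1+w)\sim|w|\sin(a\pi/2)$. Thus $\cos\arg\phi+\ell\ge c_1|\phi|$ for some $c_1=c_1(\ell)>0$.

Let $G$ be multiplication by $1+\ell\phi/|\phi|$. Then $\|I-G\|\le\ell$, and for $t>0$,
$$\langle(F_0+tI)x,Gx\rangle\ge\int|\phi|(\cos\arg\phi+\ell)|x|^2+bt\|x\|^2\ge c_1\|F_0x\|^2+bt\|x\|^2.\tag{3.12}$$

For $1/2\le r<1$ put
$$\bar x=\sum_{k\ge0}r^ke_k,\qquad t=\frac{(1-r)^a\big(1+(1-r)^a\big)}{12r}\le\frac13,\qquad F(x)=(F_0+tI)(x-\bar x).$$
For $k\ge1$, the $k$th coordinate of $F_0\bar x$ is $\phi(1/r)r^k=-tr^k$. Hence $(F_0+tI)\bar x\in V_0$, and $F(V_k)\subset V_{k+1}$ for $k\ge0$.

Apply Lemma 3.7 with this $t$. The operator $T$ is $1$-Lipschitz. By (3.12) it is $g$-cocoercive and satisfies
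$$\langle Tu-Tv,g(u)-g(v)\rangle\ge bt\|u-v\|^2.$$
Since $U^*x_N\in V_N$,
$$\|x_N-\bar u\|\ge r^{N+1}D,\qquad\|Tx_N\|\ge\tfrac12\,bt\,r^{N+1}D.$$

For (ii), choose $r$ with $bt=\mu$. This is possible because $t\ge1/8$ at $r=1/2$ and $t\to0$ as $r\to1$. Then $1-r\le(12\mu/b)^{1/a}$, and $r\ge e^{-2(1-r)}$ gives the claim. For (iii), choose $r=1-1/(N+1)$. Then $r^{N+1}\ge1/4$ and $t\ge(N+1)^{-a}/12$. $\blacksquare$

**Remark 3.1.** For $\ell>0$, the difficulty can be placed entirely in the moving constraint. Let $T_0$ be an operator from Theorem 3.9, with contraction $m_1$ of constant $\ell'<\ell$. Put $\delta=\min\{\sqrt{\ell^2-\ell'^2},1/4\}$, and consider (2.4) on $H\times H$ with
$$T(x,z)=(z,-x),\qquad K(x,z)=H\times\{\delta T_0x\},\qquad\rho=\tfrac12.$$
Then $A(x,z)=\{\delta T_0x\}\times H$ if $z=\delta T_0x$, and $A(x,z)$ is empty otherwise. The $\ell$-contraction $m(x,z)=(m_1(x),\delta T_0x)$ inherits the respective hypothesis, with margin $\delta\mu/2$ in case (ii). One evaluation of $T_0$ simulates one evaluation of this problem, and $\|E(x,z)\|\ge\delta\|T_0x\|/3$.

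Letting $\ell'\uparrow\ell$, we see that none of the three exponents can be improved, even when $T$ is a known monotone linear operator and the sets $K(u)$ are parallel affine subspaces.

Finally we apply Theorem 3.5 to online optimization. In round $k=0,\dots,N-1$, a player chooses $x_k$ in a closed convex set $K\subset H$ and then observes a vector $c_k$ with $\|c_k\|\le1$. Put
$$\operatorname{Reg}_N=\sup\Big\{\sum_{k<N}\langle c_k,x_k-m(x_k)\rangle:\ m:K\to K\text{ is }\ell\text{-Lipschitz}\Big\}.$$

**Theorem 3.10.** *Let $N\ge2$. If $K$ has diameter at most $D$, there is a deterministic strategy with*
$$\operatorname{Reg}_N\le8\,b^{-1/2}\,D\,N^{1-(\arccos\ell)/\pi}.$$
*If $K$ is the unit ball of $H_0$, there is a random sequence $(c_k)$, independent of the player, against which every randomized strategy satisfies*
$$\mathbb E\operatorname{Reg}_N\ge c(\ell)\,N^{1-(\arccos\ell)/\pi},\qquad c(\ell)>0.$$

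*Proof.* Fix $u_0\in K$, $r=1-1/N$ and $\tau>0$, and put $\tau_k=\tau r^{-2k}\le8\tau$. Define
$$v_k=u_0-\sum_{j<k}\kappa_{k-j}y_j,\qquad x_k=P_Kv_k,\qquad z_k=P_K(v_k-\tau_kc_k),\qquad y_k=v_k-z_k.$$
Given $m$, put $g=I-m\circ P_K$. The vector $y_k-\tau_kc_k$ is normal to $K$ at $z_k$, and $\|x_k-z_k\|\le\tau_k$. Hence
$$r^{2k}\langle y_k,g(z_k)\rangle\ge\tau\langle c_k,g(z_k)\rangle\ge\tau\langle c_k,g(x_k)\rangle-16\tau^2.$$
By (3.3), $\operatorname{Reg}_N\le D^2N^{1-a}/(b\tau)+16\tau N$. The choice $\tau=DN^{-a/2}/(4\sqrt b)$ gives the upper bound.

For the lower bound, use Lemma 3.8 with $n=N$. Let $U$ be the diagonal operator whose entries are independent uniform random signs. Put
$$c_k=-Uf_{k+1}/B,\qquad s=b/(2\|\bar x\|),\qquad\bar u=sU\bar x,$$
and define $m$ by the formula in (3.11). Since $b/2+\ell(1+b/2)\le1$, this map sends $K$ into itself. Moreover,
$$\langle c_k,x_k-m(x_k)\rangle=\frac{\sqrt{1-\ell^2}}B\,\big(s-\langle h_{k+1},Ux_k\rangle\big).$$
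The point $x_k$ is independent of the signs with index greater than $k$, and $h_{k+1}$ is supported on those indices. So the last inner product has mean zero. Summing over $k$ and using $\|\bar x\|^2\le3N^a$ completes the proof. $\blacksquare$
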